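# The Price of a Single Linear Gain for Inverters with Current Magnitude Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grid-interfacing inverters must keep their current magnitude below a limit, which makes their optimal control a nonlinear problem. Joswig-Jones and Zhang proposed replacing the optimal controller by one linear gain, shared by all setpoints. We determine how much this can cost in their infinite-bus model with a positive definite quadratic objective.

Let $\kappa$ be the condition number of the input weight, with inputs measured as dq voltages. We compare the best gain that tracks every feasible setpoint with the optimal nonlinear controller. For every RL line, the largest cost ratio over the weights has exact order $\kappa^{1/3}$ for the worst-case cost. It has exact order $\kappa^{5/12}$ for the cost averaged over uniformly distributed initial currents and setpoints. The bounds hold in continuous time, and in the sampled model once the step is small enough for the given line and weights.

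In continuous time we also remove the dependence on $\kappa$ in two ways. On a lossy line, letting the setpoint choose between two gains is optimal up to a factor that depends only on the reactance-to-resistance ratio. If the objective instead charges for the limiter's action, one scalar gain is worst-case optimal up to an absolute constant.

## I. INTRODUCTION

A growing share of generation and storage reaches the grid through power electronic inverters. Their switches tolerate little overcurrent, so their controllers work together with a limiter that saturates the magnitude of the dq current. Optimal tracking then becomes a nonlinear problem, and simple approximations of its solution are attractive.

Joswig-Jones and Zhang [1] showed that a linear gain tracks every feasible setpoint if its closed-loop matrix is a Euclidean contraction. They fitted such a gain to model predictive control (MPC) trajectories and found that it imitated MPC well. The linear-quadratic regulator (LQR) was cheaper in most of their tests, but in 22 of them it got stuck on the current limit. This raises a question: is one gain always nearly optimal, and if not, how much can it lose?

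Later work treats safety filters [2], convergence to optimal operating points [3], and finite libraries of gains that enlarge the set of achievable setpoints [4]. These results concern safety and convergence rather than the ratio of transient cost to the optimum. Planar stability under componentwise saturation is characterized in [5]. For constrained linear systems there are computable performance bounds [6], [7] and examples in which nonlinear control strictly beats linear control [8]. The limiter is also an instance of a controlled sweeping process, for which maximum principles are known [9]. We are not aware of an earlier bound of sharp order for the question above.

In this paper we answer it for the model of [1] with quadratic costs. Theorem 1 gives matching upper and lower bounds on the largest possible loss. The loss arises because a few setpoints near the limit constrain the gain used for all the others. Theorem 2 shows that, in continuous time and on a lossy line, a second gain for those setpoints leaves a loss independent of the weights. Theorem 3 treats the continuous-time worst-case cost when the limiter's actuation is paid for, a direction suggested in [1].

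## II. SYSTEM MODEL

### A. Model

We consider an inverter connected to an infinite bus through an RL branch, under the small-angle assumptions of [1]. The dq current $x$ is scaled so that it is confined to the closed unit disc $\mathbb D$. A setpoint $x^*$ is feasible if $|x^*|<1$, and the error is $e=x-x^*$. With step $h$, the model of [1] reads

$$x^+=\operatorname{sat}\big(x+h(v-Ze)\big),\qquad Z=\begin{bmatrix}\sigma&-\omega\\ \omega&\sigma\end{bmatrix},\tag{1}$$

where $\operatorname{sat}(z)=z/\max(1,|z|)$. Here $\sigma\ge0$ is resistance divided by inductance, and $\omega\in\mathbb R$ is the frame frequency. The input $v$ is proportional to the deviation of the dq voltage from its steady-state value.

We work with the limit $h\to0$ and return to (1) in the Appendix. The limit is

$$\dot x=v-Ze-\lambda x,\qquad x\in\mathbb D,\quad \lambda\ge0,\quad \lambda=0\text{ if }|x|<1.\tag{2}$$

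This system has a unique absolutely continuous solution for each locally square integrable input and each Lipschitz feedback [10, Ch. III]. Differential relations below hold almost everywhere. We write $\mathbf i=(1,0)$, $\mathbf j=(0,1)$ and $z^\perp=(-z_2,z_1)$.

### B. Current Saturation

When $\lambda>0$ we have $x\cdot\dot x=0$, so $\lambda=x\cdot(v-Ze)$. In all cases $|\dot x|\le|v-Ze|$. The curvature of the limit enters through

$$1-n\cdot z\ge\tfrac12|z-n|^2\qquad(|n|=1,\ z\in\mathbb D).\tag{3}$$

In particular, $\lambda\,x\cdot e\ge\lambda|e|^2/2$. A cap $\{z\in\mathbb D:1-n\cdot z\le d\}$ of depth $d\le1$ has area of order $d^{3/2}$.

For a gain $K$, put $v=-Ke$ and $F=Z+K$. We call $K$ *tracking* if $x(t)\to x^*$ for every $x(0)\in\mathbb D$ and every feasible $x^*$. We call it *certified* if $F+F^\top\succ0$. This holds exactly when the condition $\|I-hF\|<1$ of [1] holds for all small $h$. By (3), certified gains make $|e|$ decay exponentially. The stuck states described in [1] give a near converse.

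**Lemma 1.** *If $K$ is tracking, then $-F$ is Hurwitz and $F+F^\top\succeq0$.*

*Proof:* For $x^*=0$ we have $x(t)=\exp(-\int_0^t\lambda)\exp(-Ft)x(0)$. A convergent trajectory eventually has $\lambda=0$, so $\exp(-Ft)\to0$.

Suppose $u^\top Fu<0$, and scale $u$ so that $x=-Fu$ has unit length. Since $x\cdot u>0$, the setpoint $x^*=x-\tau u$ is feasible for small $\tau>0$. Then $x$ is an equilibrium with $\lambda=\tau$, a contradiction. ∎

### C. The Price of a Gain

Given weights $Q,R\succ0$, the cost is $\int_0^\infty\ell\,dt$, where

$$\ell=e^\top Qe+v^\top Rv.$$

As in [1], the limiter's action $\lambda x$ is free. Let $V(x(0),x^*)$ be the infimum of the cost over all inputs, and let $J_K(x(0),x^*)$ be the cost of the gain $K$.

For $1\le p<\infty$, let $\|\cdot\|_p$ be the $L^p$ norm when $x(0)$ and $x^*$ are independent and uniform on $\mathbb D$. Let $\|\cdot\|_\infty$ be the supremum over initial states and feasible setpoints. The price of using a single gain is

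$$\Pi_p=\inf_{K\text{ tracking}}\frac{\|J_K\|_p}{\|V\|_p}.$$

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, independent of the line, the weights and $p$.

### D. Normalization

Let $\kappa$ be the condition number of $R$. Rotations preserve $\mathbb D$ and commute with $Z$, so we may take $R$ to be diagonal. Now multiply time by $\Omega=\sqrt{\|Q\|/\|R\|}$, divide $v$ and $Z$ by $\Omega$, and rescale the cost. Cost ratios and $\omega/\sigma$ are unchanged, and we obtain

$$\|Q\|=1,\qquad R=\operatorname{diag}(1,\eta^2),\qquad \eta=\kappa^{-1/2}.$$

The first input is the expensive one. In these units define

$$\alpha=\sqrt{Q_{11}}\in(0,1],\qquad s=\sigma+1/\eta,\qquad m=\sigma+\alpha+\alpha|\omega|.$$

## III. THE PRICE OF A SINGLE GAIN

For $1\le p\le\infty$, put $r=3+3/p$ and $\theta_p=(r-1)/(2r)$. Thus $\theta_1=5/12$ and $\theta_\infty=1/3$.

**Theorem 1.** *Consider system (2), and let $1\le p\le\infty$.*

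*(a) For every line and all $Q,R\succ0$, there is a certified gain with $\|J_K\|_p\lesssim\kappa^{\theta_p}\|V\|_p$.*

*(b) For every line and every $\kappa\ge1$, there are $Q,R\succ0$, with $R$ of condition number $\kappa$, such that $\Pi_p\gtrsim\kappa^{\theta_p}$.*

The exponents have a geometric explanation. Suppose the objective mainly penalizes one current component, whose direction makes a small angle $\alpha$ with the cheap input. That input removes the error at a cost of order $\eta$, sliding the current along the limit if necessary. This fails only for setpoints in two caps of width about $\alpha$ and depth about $\alpha^2$. These have probability of order $\alpha^3$ and add a cost of order $\alpha^3$. A single gain that never gets stuck in the caps, however, pays order $\alpha$ even for setpoints near the origin. The ratio $\alpha/(\eta+\alpha^r)$ peaks when $\alpha^r$ is of order $\eta$.

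We first bound the cost of a diagonal gain from above, and then the optimal cost from below.

### A. Cost of a Diagonal Gain

**Lemma 2.** *There is a certified gain with $\|J_K\|_\infty\lesssim 1/s+\alpha^2/m$.*

*Proof:* Take $K=\operatorname{diag}(\alpha,k)$ with $0<k\le1/\eta$, and put $\mu=\sigma+k$. Since $Q\preceq2\operatorname{diag}(\alpha^2,1)$,

$$\ell\le3\alpha^2e_1^2+3e_2^2.\tag{4}$$

By (3), $\frac{d}{dt}|e|^2\le-2(\sigma+\alpha)e_1^2-2\mu e_2^2-\lambda|e|^2$. Integrating this directly, and also after division by $|e|$, gives

$$\int e_1^2\le\frac{|e(0)|^2}{2(\sigma+\alpha)},\qquad \int e_2^2\le\frac{|e(0)|^2}{2\mu},\qquad \int\lambda|e|\le4.\tag{5}$$

If $\alpha|\omega|\le\sigma+\alpha$, then $m\le2(\sigma+\alpha)$, and $k=1/\eta$ proves the claim.

Otherwise take $k=\min(1/\eta,|\omega|/\alpha)\ge1$. We use a cross term to capture the damping produced by rotation, as in hypocoercivity [11]:

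$$\tfrac{d}{dt}(e_1e_2)=\omega(e_2^2-e_1^2)-(\sigma+\alpha+\mu)e_1e_2-\lambda(x_1e_2+x_2e_1).$$

Integrate, using (5), $\sigma+\alpha\le\mu$, and $2\mu|e_1e_2|\le|\omega|e_1^2/2+2\mu^2e_2^2/|\omega|$. This yields

$$\int e_1^2\le\frac{12}{|\omega|}+\frac4\mu+\frac{8\mu}{\omega^2}.$$

In this case $\mu\le2|\omega|/\alpha$, $1/\mu\le1/s+\alpha/|\omega|$ and $m\le2\alpha|\omega|$. Hence (4) gives $J_K\lesssim1/s+\alpha/|\omega|\lesssim1/s+\alpha^2/m$. ∎

### B. Cost of an Arbitrary Controller

Since $Q\succ0$, a trajectory of finite cost comes arbitrarily close to $x^*$. We combine this with a crossing bound. If $\sqrt\ell\ge a$ on an interval, and a function $\xi$ with $\dot\xi\le b\sqrt\ell$ increases by $d$ on it, then

$$\int\ell\ge ad/b.\tag{6}$$

**Lemma 3.** *For $1\le p\le\infty$, we have $\|V\|_p\gtrsim1/s+\alpha^{r+1}/m$.*

*Proof:* We obtain the two terms from two sets of setpoints.

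*Setpoints near the limit.* Let $q=Q\mathbf i/\alpha$. Then $q_1=\alpha$, and $Q\succeq qq^\top$ by the Cauchy–Schwarz inequality, so $|q|\le1$. Put $n=q/|q|$ and $\beta=n_1\ge\alpha$. Consider the pairs with

$$x_1(0)\le0,\qquad 1-n\cdot x^*\le\beta^2/16.$$

They have probability $\gtrsim\alpha^3$. By (3), $|x^*-n|<\beta/2$, so $x_1^*>\beta/2$. A trajectory of finite cost must therefore cross the strip $0\le x_1\le\beta/2$ from left to right.

In the strip, $|x-n|\ge\beta/2$. Thus $Y=-n\cdot e$ satisfies $Y\ge|x-n|^2/4\ge\beta^2/16$. Since $|e|\le2|x-n|$, we get $\beta|e|\le16Y$. From $\mathbf j=n_2n+\beta n^\perp$ we get $|e_2|\le17Y$. Also,

$$\sqrt\ell\ge|q|Y=\alpha Y/\beta\ge\alpha\beta/16.$$

The limiter cannot help the crossing, because $\lambda x_1\ge0$. Therefore

$$\dot x_1\le17(\sigma/\beta+|\omega|)Y+|v_1|\le17\frac{\beta m}{\alpha^2}\sqrt\ell.$$

By (6), $V\gtrsim\alpha^3\beta/m\ge\alpha^4/m$ on these pairs. Hence $\|V\|_p\gtrsim\alpha^{r+1}/m$.

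*Setpoints near the origin.* Now let $n$ be a unit top eigenvector of $Q$, and put $y=n\cdot e$ and $w=n^\perp\cdot e$. Then $\ell\ge y^2+\eta^2|v|^2$. Consider the pairs with $|x^*|\le1/4$, $|e(0)|\le1/2$ and $y(0)\ge3/8$, which have a fixed positive probability.

Suppose $|\omega|\le16s$. Until $|e-e(0)|$ reaches $1/8$, we have $\lambda=0$, $\sqrt\ell\ge1/4$ and $|\dot e|\le17s+s\sqrt\ell\le69s\sqrt\ell$. By (6), $V\gtrsim1/s$.

Suppose $|\omega|>16s$. Choose an interval on which $|e|$ goes from $3/8$ to $1/4$ without exceeding $3/8$. There $\lambda=0$. Since $\sigma|e|^2+|e||v|\le s(|e|^2+\ell)$,

$$-\tfrac12\tfrac{d}{dt}|e|^2\le s(|e|^2+\ell),\qquad \left|\tfrac{d}{dt}(yw)-\omega(|e|^2-2y^2)\right|\le s(|e|^2+\ell).$$

Let $E$ and $L$ be the integrals of $|e|^2$ and $\ell$ over the interval. Using $|yw|\le|e|^2/2$ at its endpoints, we find

$$E+L\ge\frac5{128s},\qquad E\le2L+\frac{13}{128\cdot16s}+\frac{E+L}{16}.$$

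These imply $L\ge1/(100s)$. In both cases $\|V\|_p\ge\|V\|_1\gtrsim1/s$. ∎

### C. Matching the Bounds

*Proof of Theorem 1:* For (a), note that

$$\frac{\alpha^2s}{m}\le1+\frac{\alpha^2}{\eta m}\le1+\frac\alpha\eta.\tag{7}$$

By Lemmas 2 and 3, the cost ratio is $\lesssim1+\min(\alpha/\eta,\alpha^{1-r})$. The minimum is at most $\eta^{1/r-1}=\kappa^{\theta_p}$.

For (b), set $a=\eta^{1/r}/2$ and $q=(a,\sqrt{1-a^2})$, so that $\eta\le4a^2\le1$. For the given line choose

$$R=\operatorname{diag}(1,\eta^2),\qquad Q=\Omega^2(qq^\top+\eta^2I),\qquad \Omega>\|Z\|/\eta.$$

After rescaling time by $\Omega$, we have $Q=qq^\top+\eta^2I$ and $\|Z\|\le\eta$. Then $(Ze)^\top RZe\le e^\top Qe$. Treating $v-Ze$ as the input therefore changes $\ell$ by a factor of at most 3 in either direction, and it maps linear gains to linear gains. So we may assume $Z=0$.

*A nonlinear controller.* Put $g=1-q\cdot x$ and $g^*=1-q\cdot x^*$. By the symmetry $(x,x^*)\mapsto(-x,-x^*)$, assume $g(0)\ge g^*$. Apply $v=(0,g/\eta)$ as long as $g>\max(g^*,2a^2)$. During this phase $0\le\lambda\le v_2$, and $q_2\ge1-a^2$, so

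$$\dot g=-q_2v_2+\lambda(1-g)\le-v_2\min(q_2,\,g-a^2)\le-\frac{g^2}{4\eta}.$$

The phase ends in finite time, with $\int g^2\le8\eta$. During it $\eta\le2g$, so $\ell\le18g^2$. Its cost is thus $\lesssim\eta$.

Next apply $v=-ke$. The state moves along a segment to $x^*$ with $\lambda=0$. In terms of the error at the switching time, this costs at most

$$\frac{(q\cdot e)^2+(\eta^2+k^2)|e|^2}{2k}.$$

If $g^*\ge2a^2$, then $q\cdot e=0$, and $k=\eta$ gives cost at most $4\eta$. Otherwise $g,g^*\le2a^2$, so $|q\cdot e|\le2a^2$, and $|e|\le4a$ by (3). Then $k=a$ gives cost $\lesssim a^3$. This second case has probability $\lesssim a^3$. Hence

$$\|V\|_p\lesssim\eta+a^r\lesssim\eta.\tag{8}$$

*All tracking gains.* Let $K=F$ be tracking. If $|x^*|\le1/4$ and $|e(0)|\le1/2$, Lemma 1 shows that the limiter is never active. For these pairs $J_K=e(0)^\top Xe(0)$, where $XF+F^\top X=Q+F^\top RF$. Therefore $\|J_K\|_p\gtrsim\operatorname{tr}X$.

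Put $T=\operatorname{tr}F>0$, $D=\det F>0$ and $G=TI-F$. Since $FG=DI$, the matrix $W=(DI+GG^\top)/(2TD)$ solves $FW+WF^\top=I$. Thus

$$\operatorname{tr}X=\operatorname{tr}\big((Q+F^\top RF)W\big)\ge q^\top Wq+\mathbf i^\top FWF^\top\mathbf i.$$

Because $G$ is the adjugate of $F$, we have $|G^\top q|=|Fq^\perp|$. It follows that

$$N:=2T\operatorname{tr}X\ge1+\frac{|Fq^\perp|^2}{D}+|F^\top\mathbf i|^2+D.$$

Consequently $N\ge1$, and each of $\sqrt D$, $|Fq^\perp|$ and $|F^\top\mathbf i|$ is at most $N$.

Write $Fz=Sz+cz^\perp$ with $S$ symmetric. Lemma 1 gives $S\succeq0$, so $c^2=D-\det S\le N^2$. Hence $|Sq^\perp|\le2N$ and $|S\mathbf i|\le2N$. Since $a\mathbf j=q^\perp+q_2\mathbf i$,

$$T\le|S\mathbf i|+|S\mathbf j|\le2N+4N/a\le5N/a.$$

This says that $\operatorname{tr}X\ge a/10$. With (8), we obtain $\Pi_p\gtrsim a/\eta=\kappa^{\theta_p}/2$. ∎

The proof of (a) also gives $\Pi_p\lesssim\alpha^{1-r}$, so a large price requires $Q$ to be ill conditioned too. The weights used in [1] have $\kappa=120$ but $\alpha=1$, which is consistent with the good fit reported there.

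## IV. CONTROLLER DEVELOPMENT

### A. Choosing Between Two Gains

Let $P\succ0$ solve the Riccati equation

$$Q=PR^{-1}P+PZ+Z^\top P.\tag{9}$$

In the units of Section II-D, put $K_{\rm lqr}=R^{-1}P$ and $K_{\rm d}=\operatorname{diag}(\alpha,1/\eta)$.

**Theorem 2.** *There is an absolute constant $\varepsilon\in(0,1)$ with the following property. Consider system (2) with $\sigma>0$, and put $\chi=1+|\omega|/\sigma$. Use $K_{\rm lqr}$ if*

$$\eta m\le\alpha^2\quad\text{and}\quad|x_2^*|\le1-(\alpha/\varepsilon)^2,$$

*and use $K_{\rm d}$ otherwise. This controller tracks every feasible setpoint from every initial state. Its cost $J$ satisfies $\|J\|_p\lesssim\chi\|V\|_p$ for all $1\le p\le\infty$.*

The gain depends only on the setpoint, so there is no switching during a transient. The idea is that the LQR can increase $|e|$ only in a narrow cone of directions. For setpoints outside two caps, errors in that cone meet the limit at an angle large enough to prevent sticking.

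*Proof of Theorem 2:* Since $m\le\chi(\sigma+\alpha)$, (4) and (5) give

$$J_{K_{\rm d}}\lesssim|e(0)|^2(1/s+\chi\alpha^2/m).\tag{10}$$

If $\alpha>\varepsilon$ or $\eta m>\alpha^2$, only $K_{\rm d}$ is used, and Lemma 3 and (7) finish the proof. So assume $\delta:=\alpha/\varepsilon\le1$ and $\eta m\le\alpha^2$. Then

$$\eta\le\alpha,\qquad \eta|\omega|\le\alpha,\qquad \eta\sigma\le\alpha^2,\qquad 1/s\ge\eta/2.$$

The constants in Steps 2–4 do not depend on $\varepsilon$, which is chosen small enough for those steps.

*Step 1: setpoints in the caps.* Suppose $x_2^*>1-\delta^2$; the other cap is symmetric. Applying (3) with $n=\mathbf j$ to $x$ and $x^*$ gives $|e|^2\le4|e_2|+8\delta^2$. While $|e|\ge4\delta$, we therefore have $|e_2|\ge|e|^2/8\ge\alpha|e|/2$. By (4) and (5), this part of the trajectory costs $\lesssim1/s$.

Applying (10) to the remainder gives $J\lesssim1/s+\chi\alpha^4/m$. The caps have probability $\lesssim\alpha^3$. By Lemma 3, their contribution to $\|J\|_p$ is $\lesssim\chi\|V\|_p$.

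It remains to show that $J\lesssim\|P\|\lesssim\|V\|_1$ outside the caps.

*Step 2: the Riccati solution.* Write $P_{12}=\eta b$ and $P_{22}=\eta c$. The diagonal entries of (9) are

$$\alpha^2=P_{11}^2+2\sigma P_{11}+b^2+2\eta\omega b,\qquad Q_{22}=c^2+2\eta\sigma c+\eta^2b^2-2\eta\omega b.$$

The first gives $P_{11}\le2\alpha$ and $|b|\le3\alpha$. Since $1-\alpha^2\le Q_{22}\le1$, the second gives $c=1+O(\alpha^2)$. Put $\beta=b/c=O(\alpha)$ and $y=e_2+\beta e_1$. Completing the square gives

$$e^\top Pe=\rho e_1^2+\eta cy^2,\qquad 0<\rho\le2\alpha.$$

In particular, $\|P\|\lesssim\rho+\eta$.

*Step 3: $\|P\|\lesssim\|V\|_1$.* This needs proof, because the limiter can make $V$ smaller than the unsaturated LQR cost. For $k\ge0$ define

$$\Phi_k(e)=e^\top Qe-k^2e_1^2-2ke_1(Ze)_1,$$

$$\varphi(k)=\min_{e_2}\Phi_k(1,e_2)=\alpha^2-k^2-2\sigma k-(Q_{12}+\omega k)^2/Q_{22}.$$

If $\varphi(k)\ge0$, then $\Phi_k\ge0$, and every trajectory satisfies

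$$\ell\ge k^2e_1^2+2ke_1(Ze)_1+v_1^2\ge-2ke_1(\dot e_1+\lambda x_1).$$

When $x_1(0)\le0$ and $x_1^*\ge1/2$, a trajectory of finite cost crosses $0\le x_1\le1/4$. During the crossing $e_1x_1\le0$, and $e_1^2$ falls by at least $3/16$. Thus $\varphi(k)\ge0$ implies $\|V\|_1\gtrsim k$.

Substituting $Pe=\rho e_1\mathbf i+\eta cy\,(\beta,1)$ into (9) gives

$$\Phi_\rho(e)=\big[c^2+\eta^2c^2\beta^2+2\eta c(\sigma-\omega\beta)\big]y^2+2\eta c\big[\rho\beta+\omega(1+\beta^2)\big]e_1y.$$

The first bracket is at least $1/2$, so $\varphi(\rho)\ge-C\eta^2(1+\omega^2)$. Also $\varphi(0)\ge0$, and the quadratic $\varphi$ has leading coefficient at most $-(1+\omega^2)$. Hence

$$\varphi(\rho/2)\ge(1+\omega^2)(\rho^2/4-C\eta^2/2).$$

So either $\rho\lesssim\eta$ or $\rho\lesssim\|V\|_1$. Lemma 3 gives $\eta\lesssim\|V\|_1$, which completes this step.

*Step 4: the LQR outside the caps.* Under $K_{\rm lqr}$ we have $\frac{d}{dt}e^\top Pe=-\ell-2\lambda x^\top Pe$. Therefore

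$$J\le\|P\|\Big(4+2\int\lambda|e|\Big).$$

It suffices to prove $\int\lambda|e|\lesssim1$. Convergence then follows as well, since $e$ is square integrable and has a bounded derivative.

The symmetric part $S$ of $F=Z+R^{-1}P$ satisfies

$$e^\top Se=\sigma|e|^2+e^\top Pe+(\eta^{-2}-1)\eta c\,e_2y.$$

If $S\succeq0$, then $\int\lambda|e|\le4$ as in (5). Otherwise, since $-F$ is Hurwitz, there are rotated error coordinates $z$ in which

$$F=\mu\begin{bmatrix}-\tau^2&-d\\ d&1\end{bmatrix},\qquad \mu>0,\quad |d|>\tau>0.$$

By the formula for $S$, the cone $|z_2|<\tau|z_1|$ lies inside the cone $|e_2|<|\beta e_1|$. Hence $\tau\le|\beta|$, and the rotation angle can be taken to be at most $|\beta|$.

Put $\gamma=2\tau^2/((1+\tau^2)d)$ and $H=|z|^2+2\gamma z_1z_2$. Then $|\gamma|\le2\tau$, $|\gamma d|\le2\tau^2$, and $H$ is comparable to $|e|^2$. We claim that

$$\dot H\le-\lambda\,x\cdot e.\tag{11}$$

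Suppose first that $|z_2|>5\tau|z|$. Using $|\dot z|\le|Fz|$ on the cross term, we get

$$\dot H+2\lambda\,x\cdot e\le\mu\big(-2z_2^2+4\tau|z||z_2|+10\tau^2|z|^2\big)\le0,$$

which gives (11).

Suppose next that $|z_2|\le5\tau|z|$. The linear dynamics contribute to $\dot H$ the amount

$$-2\mu\,\frac{1-\tau^2}{1+\tau^2}\Big(\tau^2z_1^2+\frac{2\tau^2}{d}z_1z_2+z_2^2\Big)\le0.$$

The limiter contributes at most $-2\lambda(x\cdot e-|\gamma||e|)$. Assume $\lambda>0$, and put $u=e/|e|$ and $g=1-|x_2^*|\ge\delta^2$. Then $|u_2|\le6|\beta|=O(\varepsilon\delta)$, so

$$|u^\perp\cdot x|=|u^\perp\cdot x^*|\le1-g+|u_2|\sqrt{2g}\le1-\delta^2/2.$$

Since $|x|=1$ and $u\cdot x\ge0$, we obtain $u\cdot x\ge\delta/2\ge2|\gamma|$. This proves (11).

Finally, (3) and (11) give $\lambda|e|\lesssim-\frac{d}{dt}\sqrt H$, and hence $\int\lambda|e|\lesssim1$. ∎

### B. Charging for the Limiter

The controller in the proof of Theorem 1(b) uses the limiter as a free actuator. One can instead charge for the net voltage $v-\lambda x=\dot x+Ze$, using

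$$\tilde\ell=e^\top Qe+(v-\lambda x)^\top R(v-\lambda x).$$

Let $\tilde V$ and $\tilde J_K$ be the corresponding costs.

**Theorem 3.** *Consider system (2) with any line and any $Q,R\succ0$. In the units of Section II-D, the certified gain $K=I/(1+\sigma)$ satisfies $\|\tilde J_K\|_\infty\lesssim\|\tilde V\|_\infty$.*

*Proof of Theorem 3:* Put $\zeta=\|Z\|$ and $\Gamma=1/(1+\zeta)+\omega^4/\zeta^3$, reading the last term as zero if $\omega=0$. We show that $\|\tilde J_K\|_\infty\lesssim\Gamma\lesssim\|\tilde V\|_\infty$.

Let $\mu=\sigma+1/(1+\sigma)\ge\max(1,\sigma)$. Under $K$,

$$\tilde\ell\le3|e|^2+2\lambda^2,\qquad \tfrac{d}{dt}|e|^2\le-(2\mu+\lambda)|e|^2.$$

When $\lambda>0$, (3) gives $\lambda\le|\omega||e|-\mu|e|^2/2$. Thus $\lambda\le|\omega||e|$, and the limiter is inactive until $|e|\le2|\omega|/\mu$. It follows that

$$\int\lambda^2\le\min(4|\omega|,\,2\omega^4/\mu^3)\lesssim\Gamma.$$

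Also $\int|e|^2\le2/\mu\lesssim\Gamma$, by the first term of $\Gamma$ if $|\omega|\le1+\sigma$ and by the second otherwise. This proves the upper bound.

For the lower bound, take a unit vector $n$ with $d=1-n_1>0$. Set $x(0)=\mathbf i$ and $x^*=(1-d/24)n$. On a trajectory of finite cost, $x_1$ must fall to $1-d/2$. Until then $|x-\mathbf i|\le\sqrt d$ by (3), while $|n-\mathbf i|=\sqrt{2d}$. Applying (3) again gives $1-n\cdot x\ge d/12$, so $n\cdot e\le-d/24$.

First let $n$ be a top eigenvector of $Q$ with $n_1\le0$. During the fall, $\sqrt{\tilde\ell}\ge1/24$ and $|\dot x_1|\le2\zeta+\sqrt{\tilde\ell}$. By (6), $\tilde V\gtrsim1/(1+\zeta)$.

If $\omega\ne0$, next let $n=(\sigma,-\omega)/\zeta$, for which $d\ge\omega^2/(2\zeta^2)$. During the fall,

$$\tilde\ell\ge(\dot x_1+\zeta\,n\cdot e)^2\ge-\zeta d\,\dot x_1/6.$$

Hence $\tilde V\ge\zeta d^2/12\gtrsim\omega^4/\zeta^3$. ∎

## V. CONCLUSIONS

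For the infinite-bus model with quadratic costs, a single tracking gain can lose a factor of order $\kappa^{1/3}$ in worst-case cost and $\kappa^{5/12}$ in uniformly averaged cost. An explicit certified gain never loses more. In continuous time, two gains remove the dependence on the weights on lossy lines, and charging for the limiter removes it from the worst-case cost on all lines.

We have not optimized the constants, so the results describe scaling rather than the numerical loss of a particular design. Coarse sampling, networks of inverters, and the necessity of the factor $\chi$ in Theorem 2 are left for future work.

## APPENDIX

### A. The Sampled Model

Give model (1) the cost $h\sum_k\ell(e_k,v_k)$, where subscripts now denote sampling times. Let $V^h$ and $J_K^h$ be the optimal and linear costs. Define $\Pi_p^h$ by minimizing over the gains that satisfy the condition $\|I-hF\|<1$ of [1].

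**Corollary 1.** *Fix the line, the weights and $p$. Then $\Pi_p^h\lesssim\kappa^{\theta_p}$ for all sufficiently small $h$. For the weights of Theorem 1(b), also $\Pi_p^h\gtrsim\kappa^{\theta_p}$ for all sufficiently small $h$.*

*Proof:* Model (1) is Moreau's catching-up scheme [12] for (2), and we use the usual error estimate. Constants in $O(\cdot)$ may here depend on the line and weights.

Drive (2) by $v$, and drive (1) by the averages $v_k$ of $v$ over the sampling intervals. The linear interpolant $\bar x$ of the samples satisfies $\dot{\bar x}=v_k-Ze_k-\nu_k$. Here $\nu_k$ is zero or an outward normal at $x_{k+1}$, and $|\dot{\bar x}|,|\nu_k|\le|v_k-Ze_k|$. For $\Delta=\bar x-x$, convexity of $\mathbb D$ and $Z+Z^\top\succeq0$ give

$$\Delta\cdot\dot\Delta\le\Delta\cdot(v_k-v)+\Delta\cdot Z(\bar x-x_k)+(x_{k+1}-\bar x)\cdot\nu_k.$$

Since $v_k-v$ has mean zero on the interval, the right side integrates over it to $O\big(h\int_{kh}^{(k+1)h}(1+|v|^2)\big)$. Therefore

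$$|x_k-x(t)|^2=O\Big(h\int_0^{(k+1)h}(1+|v|^2)\Big),\qquad kh\le t\le(k+1)h.\tag{12}$$

In both models, with $h\le1$, the feedback $v=(Z-I)e$ costs $O(|e|^2)$ from error $e$. Nearly optimal inputs thus have uniformly bounded energy, and they reach $|e|\le\delta$ within time $O(\delta^{-2})$. Transfer such an input to the other model by holding or averaging it, neither of which increases its cost. Use it up to that time, and finish with this feedback. By (12), letting $h\to0$ and then $\delta\to0$ shows that $V^h\to V$ uniformly.

For a certified gain, (12) applies with $(F,0)$ in place of $(Z,v)$. The errors also decay exponentially, uniformly for small $h$. Hence $J_K^h\to J_K$ uniformly, and the upper bound follows from Theorem 1(a).

For the lower bound, let $\|I-hF\|<1$, so that $K$ is certified. If $|x^*|\le1/4$ and $|e_0|\le1/2$, neither model saturates. Then $J_K^h=e_0^\top X_he_0$, where

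$$X_hF+F^\top X_h=Q+K^\top RK+hF^\top X_hF\succeq Q+K^\top RK.$$

Thus $J_K^h\ge J_K$ on these pairs. They are the only pairs used to bound $J_K$ from below in Theorem 1(b). Together with $V^h\to V$, this proves the claim. ∎
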